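# On the Cost of Achieving Multi-Class Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, Hu and Rothblum showed that a predictor over $k$ labels can be recalibrated to projected smooth calibration error $\alpha$ in time $k^{O(1/\alpha)}$. Both their algorithm and their lower bound go through auditing. We study how far the exponent can be improved when the only goal is to produce calibrated predictions.

If recalibration may increase the squared loss by $\varepsilon\le\alpha$, we show that the optimal exponent of $k$ is $\min\{1/\alpha,1/\sqrt\varepsilon\}$, up to logarithmic factors. For $\varepsilon=\alpha$, the exponent thus drops to about $1/\sqrt\alpha$, and no further.

We then remove the accuracy requirement and consider online forecasting with no features. A computationally unbounded forecaster reaches error $\alpha$ in $O(k^2/\alpha^3)$ rounds. We prove that for every small constant $\alpha$, polynomial-time forecasters need $k^{\Omega(\alpha^{-1/9})}$ rounds, and that $k^{\tilde O(\alpha^{-1/2})}$ rounds suffice. Our lower bounds assume that planted noisy XOR (sparse LPN) is hard.

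## 1 Introduction

A prediction over $k$ labels is a vector $\mathbf v$ in the simplex $\Delta_k$, and an outcome is a one-hot vector $\mathbf y$. Canonical calibration asks that $\mathbf E[\mathbf y\mid\mathbf v]=\mathbf v$, and testing it takes exponentially many samples in $k$. Gopalan, Hu and Rothblum [GHR24] proposed a tractable relaxation, *projected smooth calibration*. It requires the coordinates of $\mathbf y-\mathbf v$ to be nearly uncorrelated with Lipschitz functions of linear projections of $\mathbf v$. This makes the predicted probability of every subset of labels close to calibrated.

The recalibration algorithm of [GHR24] repeatedly calls an auditor, which searches for a violated constraint in time $k^{O(1/\alpha)}$. The same work gives evidence that auditing cannot be done in time $k^{O(\log^{0.99}(1/\alpha))}$, and asks for the right exponent. An auditor, however, must handle predictions chosen by someone else. An algorithm that chooses its own predictions might avoid those on which the search is hard. This suggests the following question:

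> *How much of the exponential dependence on $1/\alpha$ remains if we only need to produce calibrated predictions?*

We show that the exponent can be reduced to its square root, and that it remains polynomial in $1/\alpha$ even when the predictions are not required to be accurate.

### 1.1 Our Contributions

**Recalibration.** With i.i.d. data, the constant prediction $\mathbf E[\mathbf y]$ is calibrated, so some accuracy requirement is needed. In [GHR24], post-processing may not increase the squared loss. We allow randomized post-processing and an increase of $\varepsilon$, and determine the exponent whenever $\varepsilon$ is at most the calibration error.

**Theorem 1.1** (Informal statement of Theorems 3.1 and 4.1). *For $0\le\varepsilon\le\alpha$, recalibration takes time $k^{\tilde\Theta(\min\{1/\alpha,\,1/\sqrt\varepsilon\})}$. The lower bound assumes that noisy XOR is hard.*

For $\varepsilon\le\alpha^2$, the upper bound is that of [GHR24]. For larger $\varepsilon$, we calibrate against low-degree polynomials, and then replace each prediction by an average of about $M$ labels sampled from it. Sampling adds only $\tilde O(1/M)$ to the loss and to the calibration error. It also smooths every weight function, so that polynomials of degree $\tilde O(\sqrt M)$ suffice.

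**Forecasting.** The lower bound in Theorem 1.1 uses the loss to keep the new predictions near a hard instance. When outcomes arrive online from an adversary, calibration is nontrivial with no loss requirement at all. Our main lower bound shows that the exponential dependence persists.

**Theorem 1.2** (Informal statement of Theorems 3.1 and 5.1). *Fix a small constant $\alpha$. If noisy XOR is hard, every $\mathrm{poly}(k)$-time forecaster needs $k^{\Omega(\alpha^{-1/9})}$ rounds to reach projected smooth calibration error $\alpha$. There is a $\mathrm{poly}(k)$-time forecaster that uses $k^{\tilde O(\alpha^{-1/2})}$ rounds, and an unbounded one that uses $O(k^2/\alpha^3)$.*

In particular, no bound of the form $f(\alpha)\cdot k^{O(1)}$ is achievable efficiently. Canonical calibration can be achieved online in $k^{O(1/\alpha)}$ rounds [FM26]. So the relaxation makes the exponent of $k$ constant for an unbounded forecaster, but improves it only polynomially for an efficient one.

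The obstacle in the proof is that weight functions see only the prediction, which the forecaster controls. We must make the forecaster write an XOR clause into its own prediction. We divide the labels into levels that change at different speeds. The labels active on one level spell a clause, and noisy parities of that clause authenticate the labels active on the next level. A forecaster that reports one level faithfully, and cannot forge authenticated labels, is miscalibrated unless it also reports the next level faithfully. The last level is new in every round, so it cannot be reported.

The forecaster can still replay old clauses together with labels authenticated by them. This creates errors of the opposite sign, which could cancel the others. We construct one weight function for which all gains after a false report are paid for by that report. The construction loses nothing that depends on $k$, which is why it applies at constant $\alpha$.

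We do not determine the power of $1/\alpha$ in the online exponent, which lies between $1/9$ and $1/2$. We also leave open the exact trade-off for recalibration when $\varepsilon>\alpha$.

### 1.2 Further Discussion of Related Work

Online canonical calibration with polynomially many rounds at fixed accuracy is due to Peng [Pen25] and Fishelson et al. [FGMS25]. Fishelson and Mohri [FM26] improved the exponent to $O(1/\alpha)$, and Zou obtained the sharp bound $k^{(2+o(1))/\alpha}$ (see Tang [Tan26] for an account and extensions). The lower bounds in this line are information-theoretic. They cannot carry over to projected smooth calibration, where $O(k^2/\alpha^3)$ rounds suffice. Our adversary borrows their randomly labelled trees, which originate in lower bounds for swap regret [DDFG24, PR24].

Hazan and Kakade [HK12] showed that calibration against all Lipschitz weights cannot be achieved in time $\mathrm{poly}(k,1/\alpha)$, assuming that PPAD is hard. Their result concerns a much larger weight family and a vanishing error. For a finite weight family, forecasting is possible in time polynomial in the size of the family [NRRX23, FP26]. We use this result, and the low-degree recalibration of [GKSZ22, GHR24], as subroutines.

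Several other ingredients have precedents. Encoding parities by functions of one projection is standard in agnostic learning [KKMS08, Dan16]. Angluin and Kharitonov [AK95] used authentication to make a learner's choice of inputs useless. Our rounding is a variant of Maurey's sampling argument, and noise is known to lower the degree needed for learning [CKKMS24]. Lemma 3.3 combines the square-root degree approximation of the exponential (see [SV14]) with a dyadic decomposition like the one in quantum mean estimation [Mon15].

### 1.3 Organization

Section 2 gives the definitions and the hardness assumption. Section 3 presents the algorithms. The lower bounds for recalibration and forecasting are proved in Sections 4 and 5.

## 2 Recalibration and Forecasting

Throughout, $k\ge2$ and $\mathbf e_i$ is the $i$-th unit vector. Let $\mathcal H$ be the class of functions $\mathbf v\mapsto\phi(\langle\mathbf a,\mathbf v\rangle)$ on $\Delta_k$, where $\mathbf a\in[-1,1]^k$ and $\phi:\mathbb R\to[-1,1]$ is 1-Lipschitz. These functions are 1-Lipschitz in $\ell_1$.

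**Definition 2.1** ([GHR24]). The projected smooth calibration error of a distribution $\mathcal D$ of $(\mathbf v,\mathbf y)$ is
$$\mathrm{psCE}(\mathcal D)=\sup_{w\in\mathcal H^k}\mathbf E\langle\mathbf y-\mathbf v,w(\mathbf v)\rangle=\sum_{i=1}^k\sup_{h\in\mathcal H}\big|\mathbf E[(y_i-v_i)h(\mathbf v)]\big|.$$

The *ridge norm* $\|g\|_{\mathcal H}$ of $g:\Delta_k\to\mathbb R$ is the infimum of the total variation of $\mu$ over representations $g=\int_{\mathcal H}h\,d\mu(h)$. The second expression above shows that every $W:\Delta_k\to\mathbb R^k$ with coordinates of finite ridge norm satisfies
$$\mathbf E\langle\mathbf y-\mathbf v,W(\mathbf v)\rangle\le\max_i\|W_i\|_{\mathcal H}\cdot\mathrm{psCE}(\mathcal D).\tag{1}$$

**Definition 2.2.** An *$(\alpha,\varepsilon)$-recalibrator* takes samples from an arbitrary $\mathcal D$ and outputs a possibly randomized circuit $\kappa:\Delta_k\to\Delta_k$. With probability at least $2/3$, the distribution of $(\kappa(\mathbf v),\mathbf y)$ must have $\mathrm{psCE}\le\alpha$ and satisfy
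$$\mathbf E\|\kappa(\mathbf v)-\mathbf y\|_2^2\le\mathbf E\|\mathbf v-\mathbf y\|_2^2+\varepsilon.$$

**Definition 2.3.** A *forecaster* is a randomized algorithm with a horizon $T$ that it computes from $k$. In each round $\tau\in[T]$, it outputs $\mathbf v_\tau\in\Delta_k$ and then sees the outcome $\mathbf y_\tau$. It has *error $\alpha$* if, for every outcome sequence, the expected $\mathrm{psCE}$ of the empirical distribution of the pairs $(\mathbf v_\tau,\mathbf y_\tau)$ is at most $\alpha$.

**Known algorithms.** Let $\mathrm{LD}_D(\mathcal D)$ be the maximum of $|\mathbf E[(y_i-v_i)v_{j_1}\cdots v_{j_D}]|$ over $i,j_1,\dots,j_D\in[k]$.

**Theorem 2.4** ([GKSZ22]; [GHR24, Lemma 4.2 and Corollary 6.6]). *With $\mathrm{poly}(k^D,1/\beta)$ time and samples, one can find, with probability at least $2/3$, a post-processing that achieves $\mathrm{LD}_D\le\beta$ and does not increase the squared loss.*

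**Theorem 2.5** ([FP26] with multiplicative weights; see also [NRRX23]). *Let $\mathcal W$ be a finite family of functions $\Delta_k\to[-1,1]^k$. There is an online algorithm that outputs finitely supported distributions $\mu_\tau$ on $\Delta_k$ such that, for every outcome sequence and every $w\in\mathcal W$,*
$$\Big|\frac1T\sum_{\tau=1}^T\mathbf E_{\mathbf v\sim\mu_\tau}\langle\mathbf y_\tau-\mathbf v,w(\mathbf v)\rangle\Big|=O\Big(\sqrt{\log(2|\mathcal W|)/T}\Big).$$
*It uses $\mathrm{poly}(k,|\mathcal W|,T)$ time and evaluations of the weights.*

**Noisy XOR.** A *key* is a table $s\in\{\pm1\}^{[t]\times[n]}$, and a *clause* is a tuple $C\in[n]^t$. Let $\chi_s(C)=\prod_ls(l,C_l)$. A sample is a pair $(C,\beta)$ with $C$ uniform. In the *planted* case, one uniform key $s$ is drawn, and $\beta$ is $\chi_s(C)$ times an independent sign of mean $\rho$. In the *null* case, $\beta$ is an independent uniform sign.

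**Assumption 2.6.** *There are rational constants $\rho,\gamma\in(0,1)$ such that, for every sufficiently large constant $t$, no $\mathrm{poly}(n)$-time algorithm with $n^{\gamma t}$ samples distinguishes the two cases with advantage $1/3$ for all sufficiently large $n$.*

This is the sparse LPN assumption (see [Ale03, BBTV24]) in $t$-partite form. The usual form reduces to it: split the variables into $t$ equal parts, and keep the constant fraction of clauses that have one variable in each part. Known polynomial-time algorithms need about $n^{t/2}$ samples. The assumption in [GHR24] is related but different, as it concerns refutation with growing $t$.

## 3 Faster Algorithms from Randomized Rounding

In this section we prove the upper bounds.

**Theorem 3.1.** *Let $0<\varepsilon\le\alpha<1/2$.*

1. *There is an $(\alpha,\varepsilon)$-recalibrator with time and sample complexity $k^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$.*
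2. *There is a forecaster with error $\alpha$ whose horizon and running time are $k^{O(\alpha^{-1/2}\log^2(1/\alpha))}$.*
3. *With no bound on running time, horizon $O(k^2/\alpha^3)$ suffices.*

Part 3 is a routine covering argument, included for comparison.

Let $M$ be a sufficiently large integer, and put $\lambda=M-\sqrt{2M\ln M}$ and $\eta=3\ln M/M$. To *round* $\mathbf v$, draw $J\sim\mathrm{Poisson}(\lambda)$ and independent labels $i_0,i_1,\dots$ from $\mathbf v$, and output
$$\mathbf q=\mathbf e_{i_0}+\frac1M\sum_{l=1}^{\min(J,M)}(\mathbf e_{i_l}-\mathbf e_{i_0})\in\Delta_k.$$
The Poisson tail bound gives $\Pr[J>M]\le\exp(-(M-\lambda)^2/2M)=1/M$. We first show that rounding is cheap.

**Lemma 3.2.** *For every $\mathbf v$, we have $\mathbf E\mathbf q=\mathbf v$ and $\mathbf E\|\mathbf q-\mathbf v\|_2^2\le\eta$. For every $w\in\mathcal H^k$, we have $|\mathbf E\langle\mathbf q-\mathbf v,w(\mathbf q)\rangle|\le2\eta$.*

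*Proof.* Write $\mathbf q=\sum_l\omega_l\mathbf e_{i_l}$, where the weights depend only on $J$ and sum to 1. Then
$$\mathbf E\sum_l\omega_l^2\le\frac{\mathbf E(M-J)^2}{M^2}+\frac1M\le\frac{2\ln M+2}M\le\eta.$$
The first two claims follow from the independence of the labels.

For the third, fix $J$ and draw one more label $i'$ from $\mathbf v$. Then
$$\mathbf E\langle\mathbf q-\mathbf v,w(\mathbf q)\rangle=\sum_l\omega_l\,\mathbf E[w_{i_l}(\mathbf q)-w_{i'}(\mathbf q)].$$
Exchanging $i_l$ with $i'$ preserves the joint distribution and moves $\mathbf q$ by at most $2\omega_l$ in $\ell_1$. Hence the $l$-th term is at most $2\omega_l^2$ in absolute value. ∎

The next lemma is the source of the square root.

**Lemma 3.3.** *Suppose $\mathbf z\in\mathbb C^k$ satisfies $|z_j|^2\le2M\,\mathrm{Re}\,z_j$ for all $j$. Then on $\Delta_k$, the function $\exp(-\sum_jz_jv_j)$ is within $1/M$ of a polynomial of degree $O(\sqrt M\log^{3/2}M)$.*

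*Proof.* First consider $e^{-\Gamma p}$ for $p\in[0,1]$, where $0<|\Gamma|^2\le5M\,\mathrm{Re}\,\Gamma$. For real $x,y$, completing the square in $x$ gives
$$\big|e^{-\Gamma(x+\mathrm iy)^2}\big|\le e^{|\Gamma|^2y^2/\mathrm{Re}\,\Gamma}\le e^{5My^2}.$$
We use Bernstein's theorem [Tre13, Theorem 8.2]. If a function is analytic and bounded by $A$ inside the ellipse with foci $\pm1$ and semi-axis sum $1+y_0$, then its degree-$d$ Chebyshev truncation has error at most $2A(1+y_0)^{-d}/y_0$ on $[-1,1]$.

This ellipse lies in the strip $|y|\le y_0$. Taking $y_0=\sqrt{\ln M/M}$ and $d=\lceil20\sqrt{M\ln M}\rceil$, we approximate $e^{-\Gamma x^2}$ within $M^{-2}$. The truncation is even, so it is a polynomial in $p=x^2$.

Now write $z_j=R_j+\mathrm iI_j$. The hypothesis gives $0\le R_j\le2M$, $|I_j|\le M$ and $R_j\ge I_j^2/2M$. Group the coordinates with $|I_j|>\sqrt M$ by the sign $\sigma$ of $I_j$ and by the value $I\in\{M,M/2,\dots\}$ with $|I_j|\in(I/2,I]$. For each of these $O(\log M)$ groups $G$, set
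$$p_G(\mathbf v)=\sum_{j\in G}\frac{|I_j|}Iv_j\in[0,1],\qquad\Gamma_G=\frac{I^2}{4M}+\mathrm i\sigma I.$$
Then $|\Gamma_G|^2\le5M\,\mathrm{Re}\,\Gamma_G$. For $j\in G$, the coefficient of $v_j$ in $\Gamma_Gp_G$ has imaginary part $I_j$ and real part in $[0,I_j^2/2M]\subseteq[0,R_j]$. Therefore
$$\sum_jz_jv_j=\sum_G\Gamma_Gp_G(\mathbf v)+2Mp_0(\mathbf v)+\mathrm i\,\ell(\mathbf v),$$
where $p_0$ and $\ell$ are real linear forms with $p_0\in[0,1]$ and $|\ell|\le\sqrt M$ on $\Delta_k$.

The exponential is thus a product of $O(\log M)$ factors of modulus at most 1. We approximate $e^{-\mathrm i\ell}$ by its Taylor polynomial of degree $O(\sqrt M)$, and the other factors as above, each within $M^{-2}$. The product has error at most $(1+M^{-2})^{O(\log M)}-1\le1/M$. ∎

**Lemma 3.4.** *There is $D=O(\sqrt M\log^{3/2}M)$ with the following property. For every $h\in\mathcal H$, the function $\mathbf v\mapsto\mathbf Eh(\mathbf q)$ is within $5/M$ on $\Delta_k$ of a polynomial $\sum_{\mathbf j\in[k]^D}c_{\mathbf j}v_{j_1}\cdots v_{j_D}$ with $|c_{\mathbf j}|\le2(2e)^D$.*

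*Proof.* Let $h=\phi(\langle\mathbf a,\cdot\rangle)$. Extend $\phi$ from $[-1,1]$ by reflection to a 1-Lipschitz function of period 4. By Parseval's identity for $\phi'$ and Cauchy–Schwarz, its Fourier coefficients have absolute sum at most $1+2/\sqrt3<3$.

Define $\tilde{\mathbf q}$ like $\mathbf q$, with $J$ in place of $\min(J,M)$. Replacing $\mathbf q$ by $\tilde{\mathbf q}$ changes the expectation by at most $2/M$. For each frequency $\theta$, conditioning on $i_0$ gives
$$\mathbf Ee^{\mathrm i\theta\langle\mathbf a,\tilde{\mathbf q}\rangle}=\sum_{i_0}v_{i_0}e^{\mathrm i\theta a_{i_0}}\exp\Big(-\sum_j\lambda\big(1-e^{\mathrm i\theta(a_j-a_{i_0})/M}\big)v_j\Big).$$
A number $z=\lambda(1-e^{\mathrm ix})$ satisfies $|z|^2=2\lambda\,\mathrm{Re}\,z$, so Lemma 3.3 applies to each exponential. Summing over frequencies and taking real parts gives a polynomial $P$ of degree at most $D$ with total error at most $5/M$. In particular, $|P|\le2$ on $\Delta_k$.

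Make $P$ homogeneous of degree $D$ using $\sum_jv_j=1$. By polarization, its symmetric coefficients are
$$c_{\mathbf j}=\frac1{D!}\sum_{S\subseteq[D]}(-1)^{D-|S|}P\Big(\sum_{l\in S}\mathbf e_{j_l}\Big).$$
Thus $|c_{\mathbf j}|\le2^D\cdot2D^D/D!\le2(2e)^D$. ∎

*Proof of Theorem 3.1.* Let $\mathcal D'$ be obtained from $\mathcal D$ by rounding the prediction. For $w\in\mathcal H^k$,
$$\mathbf E\langle\mathbf y-\mathbf q,w(\mathbf q)\rangle=\mathbf E\big\langle\mathbf y-\mathbf v,\mathbf E[w(\mathbf q)\mid\mathbf v]\big\rangle-\mathbf E\langle\mathbf q-\mathbf v,w(\mathbf q)\rangle.$$
Since $\|\mathbf y-\mathbf v\|_1\le2$, Lemmas 3.2 and 3.4 give
$$\mathrm{psCE}(\mathcal D')\le2k(2ek)^D\,\mathrm{LD}_D(\mathcal D)+10/M+2\eta.$$
By Lemma 3.2, rounding also increases the squared loss by at most $\eta$. Choose $M=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ so that $10/M+2\eta\le\varepsilon/4$. Then $D=O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$, and for some $\beta=k^{-O(D)}$,
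$$\mathrm{LD}_D(\mathcal D)\le\beta\quad\Longrightarrow\quad\mathrm{psCE}(\mathcal D')\le\varepsilon/2.\tag{2}$$
Part 1 follows by applying Theorem 2.4 and then rounding.

For the online claims, discretizing $\mathbf a$ and $\phi$ gives an $(\alpha/16)$-net of $\mathcal H^k$ in the supremum norm, of size $\exp(O(k^2/\alpha))$. Suppose each prediction is sampled from a distribution chosen before the round. The *mixture* of a run is obtained by picking a uniform round and pairing its outcome with a fresh sample from its distribution. Apply Azuma's inequality to each member of the net. Once $T\ge Ck^2/\alpha^3$ for a large constant $C$, the empirical error exceeds the error of the mixture by at most $\alpha/2$ in expectation.

For Part 2, take $\varepsilon=\alpha$, apply Theorem 2.5 to the weights $v_{j_1}\cdots v_{j_D}\mathbf e_i$ with $T=k^{O(D)}$, and round the sampled predictions. By (2), the mixture has error at most $\alpha/2$. For Part 3, apply Theorem 2.5 to the net itself. ∎

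## 4 Computational Lower Bound for Recalibration

We now show that the recalibrator of Theorem 3.1 has the best possible exponent, up to logarithms, for $\alpha^2\le\varepsilon\le\alpha$.

**Theorem 4.1.** *Under Assumption 2.6, there is $c>0$ such that the following holds for all sufficiently small constants $\alpha>0$ and $\varepsilon\ge0$. No $\mathrm{poly}(k)$-time algorithm that uses at most $k^{c\min\{1/\alpha,1/\sqrt\varepsilon\}}$ samples is an $(\alpha,\varepsilon)$-recalibrator for all sufficiently large $k$.*

*Proof.* By increasing $\varepsilon$ if necessary, assume $\varepsilon\ge\alpha^2$. Let $t=\lfloor\rho/(30\sqrt\varepsilon)\rfloor$, and take the label set $([t]\times[n])\cup\{+,-\}$. Convert a sample $(C,\beta)$ into an example with prediction
$$\mathbf v=\frac1{2t}\sum_{l=1}^t\mathbf e_{(l,C_l)}+\frac14(\mathbf e_++\mathbf e_-).$$
The outcome is $\beta$ with probability $1/2$, and otherwise it is $(l,C_l)$ for a uniform $l$.

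Consider the planted case. Fix the key $s$ and a successful output $\kappa$. For a fresh example, write $\chi=\chi_s(C)$ and $\mathbf q=\kappa(\mathbf v)$, and let $\mathrm{adv}=\mathbf E[\chi(q_+-q_-)]$. We claim that $\mathrm{adv}>\varepsilon$.

Suppose not. Since $\mathbf E[\mathbf y\mid C]=\mathbf v+\frac{\rho\chi}4(\mathbf e_+-\mathbf e_-)$, the increase in squared loss equals $\mathbf E\|\mathbf q-\mathbf v\|_2^2-\frac\rho2\mathrm{adv}$. Hence $\mathbf E\|\mathbf q-\mathbf v\|_2^2\le2\varepsilon$.

Let $\mathbf a$ have independent uniform signs on the labels $(l,j)$ with $s(l,j)=-1$, and zeros elsewhere. Put $h(\mathbf q)=\cos(2\pi t\langle\mathbf a,\mathbf q\rangle)$. The number $2t\langle\mathbf a,\mathbf v\rangle$ is an integer, and it is even exactly when $\chi=1$. So
$$h(\mathbf q)=\chi\cos(2\pi t\langle\mathbf a,\mathbf q-\mathbf v\rangle).$$
Also $\mathbf E_{\mathbf a}\langle\mathbf a,\mathbf q-\mathbf v\rangle^2\le\|\mathbf q-\mathbf v\|_2^2$. We can therefore fix $\mathbf a$ such that $\mathbf E|h(\mathbf q)-\chi|\le4\pi^2t^2\varepsilon$. Then
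$$\mathbf E\big[h(\mathbf q)\,(y_+-y_--q_++q_-)\big]\ge\frac\rho2-\varepsilon-8\pi^2t^2\varepsilon\ge\frac\rho4.$$
The weight $h\cdot(\mathbf e_+-\mathbf e_-)/(2\pi t)$ belongs to $\mathcal H^k$. The calibration error is thus at least $\rho/(8\pi t)>\sqrt\varepsilon\ge\alpha$, a contradiction.

To distinguish the two cases, run the recalibrator and estimate $\mathbf E[\beta(q_+-q_-)]$ from $O((\rho\varepsilon)^{-2})$ fresh samples. This mean is 0 in the null case. In the planted case, it exceeds $\rho\varepsilon$ with probability at least $2/3$. Since $k=tn+2$, a recalibrator with at most $k^{\gamma t/2}$ samples would contradict Assumption 2.6. ∎

## 5 Computational Lower Bound for Forecasting

This section proves our main lower bound.

**Theorem 5.1.** *Under Assumption 2.6, there is $c>0$ such that the following holds for every sufficiently small constant $\alpha>0$. No $\mathrm{poly}(k)$-time forecaster with horizon $T\le k^{c\alpha^{-1/9}}$ has error $\alpha$ for all sufficiently large $k$.*

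The degree of the polynomial bounding the running time may depend arbitrarily on $\alpha$. The adversary is oblivious and efficient.

### 5.1 The Outcome Sequence

Fix a large constant $t$ with $\gamma t\ge10$, and set
$$B=t^2,\qquad\nu=\frac1{1280B^2},\qquad r=\Big\lceil\frac{\pi^2}{4\rho^2\nu}\Big\rceil,\qquad K=\lceil2^r\ln(1/\nu)\rceil.$$
A *symbol* is an element of $\Sigma=[n]\times[n]\times[K]$, ordered lexicographically. Its middle coordinate is its *payload*. The label set is $[B]\times\Sigma$, so $k=BKn^2$. The labels $\{b\}\times\Sigma$ form *block* $b$, and blocks $(j-1)t+1,\dots,jt$ form *level* $j$.

Each label $(b,i)$ has $r$ independent uniform keys. Let $\sigma_{b,i}(C)\in\{\pm1\}^r$ be the vector of their parities on a clause $C$.

Take the complete $n$-ary tree of depth $t$, and give each node $a$ an independent uniform clause $C^a$. For a node $a$ of depth $j-1$ and a label $(b,i)$ of level $j$, multiply the entries of $\sigma_{b,i}(C^a)$ by fresh independent signs of mean $\rho$. The label *passes at $a$* if these $r$ noisy parities all equal $+1$.

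Each node of depth $j\ge1$ receives one symbol in each block of level $j$, when it is first visited. Let $a'$ be the $g$-th child of $a$. In the $l$-th block of the level, the adversary tries the symbols $(g,C^{a'}_l,c)$ for $c=1,\dots,K$ in order. It gives $a'$ the first one that passes at $a$, or the last one if none passes.

In round $\tau\le n^t$, the adversary visits the path to the $\tau$-th leaf from the left. This determines an *active symbol* $x_b$ in every block. The outcome is $(b,x_b)$ for a fresh uniform $b\in[B]$, so its conditional mean is
$$\mathbf p=\frac1B\sum_b\mathbf e_{(b,x_b)}.$$

**Scores.** For $\sigma\in\{\pm1\}^r$ with average $\bar\sigma$, let $f(\sigma)=\sin^2(\pi\bar\sigma/2\rho)$. Note that $1-f(\sigma)=\sin^2(\pi(\bar\sigma-\rho)/2\rho)$. Since $\sin^2x\le x^2$,
$$\mathbf Ef\le\nu\ \text{ for uniform signs},\qquad\mathbf E[1-f]\le\nu\ \text{ for independent signs of mean }\rho.\tag{3}$$
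The $\ell_1$ norm of Fourier coefficients is submultiplicative and equals 1 for $\bar\sigma$. Expanding $f=(1-\cos(\pi\bar\sigma/\rho))/2$ in a power series therefore gives
$$\sum_{J\subseteq[r]}|\hat f(J)|\le\cosh(\pi/\rho).\tag{4}$$

Let $b$ be a block of level $j$, and let $z\in\Sigma^{b-1}$. Let $C(z)$ be the clause formed by the payloads of $z$ on level $j-1$, or the root clause if $j=1$. The *score* of symbol $i$ after the prefix $z$ is
$$f_{b,i}(z)=f(\sigma_{b,i}(C(z)))\in[0,1].$$

Given a prediction $\mathbf v$, write the restriction of $B\mathbf v$ to block $b$ as $(1+\delta_b)u_b$, where $u_b$ is a distribution on $\Sigma$ (uniform if the block has no mass). Define
$$\mathrm{err}_b=\big(1-f_{b,x_b}(x_{<b})\big)+\sum_{i>x_b}u_b(i)f_{b,i}(x_{<b}).$$
The first term measures failure to authenticate the active symbol. The second measures the forecaster's success in forging later symbols.

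The theorem follows from two lemmas. Expectations below are over the adversary, the forecaster and a uniform round $\tau\in[T]$.

**Lemma 5.2.** *Under Assumption 2.6, every $\mathrm{poly}(k)$-time forecaster with $T\le k^{\gamma t/4}$ satisfies $\mathbf E\sum_b\mathrm{err}_b\le4B\nu$ for infinitely many $n$.*

**Lemma 5.3.** *There is a function $W:\Delta_k\to\mathbb R^k$, depending only on the keys and the root clause, with the following properties.*

*(a) For all $x\in\Sigma^B$ and $\mathbf v\in\Delta_k$,*
$$B\langle\mathbf p-\mathbf v,W(\mathbf v)\rangle\ge\frac{1-u_B(x_B)}8-10B\sum_b\mathrm{err}_b.$$

*(b) Every coordinate of $W$ has ridge norm $O(B^{7/2})$, with a constant that depends only on $\rho$.*

*Proof of Theorem 5.1.* Consider a forecaster and a large $n$ as in Lemma 5.2. The payload of $x_B$ comes from the clause of the current leaf, so it is uniform and independent of the prediction. Thus $\mathbf Eu_B(x_B)\le1/n\le1/2$. By Lemma 5.3(a),
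$$B\,\mathbf E\langle\mathbf y_\tau-\mathbf v_\tau,W(\mathbf v_\tau)\rangle\ge\frac1{16}-40B^2\nu=\frac1{32}.$$
The function $W$ is the same in all rounds of a run. By (1) and Lemma 5.3(b), the expected empirical error is at least $c_1B^{-9/2}=c_1t^{-9}$, where $c_1>0$ depends only on $\rho$. By averaging, the same holds for some fixed outcome sequence. Take $t=\lfloor(c_1/2\alpha)^{1/9}\rfloor$, and choose $c$ so that $c\alpha^{-1/9}\le\gamma t/4$. ∎

### 5.2 Hardness of Forging

*Proof of Lemma 5.2.* We start with the first term of $\mathrm{err}_b$. Fix the round and all clauses, and let $a$ be the parent of the node that holds $x_b$. The vectors $\sigma_{b,i}(C^a)$, for $i\in\Sigma$, are independent and uniform. Hence the noisy parities at $a$, which determine $x_b$, are uniform and independent of the noise signs at $a$. If $x_b$ passes, its true parities equal its noise signs. By (3), the first term has expectation at most $\nu+(1-2^{-r})^K\le2\nu$.

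Let $F$ be the sum of the second terms over all blocks. Suppose that $\mathbf EF>2B\nu$ for all large $n$. We build a distinguisher from the following trial.

1. Choose a round $\tau$, a label $(b,i)$ and a nonempty set $J\subseteq[r]$, all uniformly. Let $j$ be the level of $b$, and let $h=\min J$.
2. Simulate the adversary and the forecaster through round $\tau$, treating the $h$-th key of $(b,i)$ as unknown. At each visited node of depth $j-1$, a fresh XOR sample supplies the clause and the noisy parity for that key. Generate everything else directly.
3. Let $a$ be the node of depth $j-1$ on the path of round $\tau$, and let $\beta$ be the sign in its sample. With $Y=u_b(i)\mathbb I[i>x_b]$, output
$$X=\hat f(J)\,Y\beta\prod_{h'\in J\setminus\{h\}}\sigma_{b,i}(C^a)_{h'}\in[-1,1].$$

We claim that flipping $\beta$, with all other randomness fixed, does not change $Y$. The simulation reads $\beta$ only when it tries symbol $i$ for a child of $a$, and the two executions agree until then. If this never happens, they give the same $Y$. If it happens, then in both executions that child and all later children receive symbols that are at least $i$. In that case $x_b\ge i$ and $Y=0$.

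It follows that $\mathbf EX=0$ in the null case. In the planted case, the simulation is exact, and averaging over the noise in $\beta$ replaces $\beta$ by $\rho\,\sigma_{b,i}(C^a)_h$. Summing the Fourier expansion of $f$ gives
$$\mathbf EX=\frac{\rho}{k(2^r-1)}\Big(\mathbf EF-\hat f(\emptyset)\,\mathbf E\sum_b\sum_{i>x_b}u_b(i)\Big)\ge\frac{\rho B\nu}{k2^r},$$
where we used $\hat f(\emptyset)\le\nu$ from (3).

To make trials independent, use disjoint samples, and in each trial multiply the sample signs by $\chi_{s'}(C)$ for a fresh uniform key $s'$. Averaging $O_t(k^2)$ trials, each computed to $O_t(\log k)$ bits, then distinguishes the cases with advantage more than $1/3$. This takes polynomial time and $O_t(k^2T)=O_t(n^{4+\gamma t/2})\le n^{\gamma t}$ samples, contradicting Assumption 2.6. ∎

### 5.3 The Weight Function

We first treat a single block. Let $u$ be a distribution on $\Sigma$, let $S=\sum_iu(i)^2$, and let $\mathbf f\in[0,1]^\Sigma$ be a vector of scores. Write $u(<i)$ for the mass below $i$, and similarly for $\le$ and $>$. Define
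$$A_i=2(f_i-1)+u(<i)-u(>i),\qquad L_i=S\big(f_i\,u(\le i)-u(i)\big),\qquad Z(\mathbf f,u)=A+7B\,L.$$
The vector $A$ detects any mass away from the active symbol. The vector $L$ detects mass concentrated on a wrong symbol. Let $\zeta=1/(32B)$.

**Lemma 5.4.** *Let $x\in\Sigma$ and $|\delta|\le\zeta$. Put $Q=u(x)$, $\mathrm{err}=1-f_x+\sum_{i>x}u(i)f_i$ and $V=\langle Z(\mathbf f,u),\mathbf e_x-(1+\delta)u\rangle$. Then*
$$V\ge\tfrac12(1-Q)+7B\,S(S-Q^2)-10B\,\mathrm{err},\tag{5}$$
$$V\ge-\tfrac72-\tfrac72B(1-S^2).\tag{6}$$

*Proof.* Let $P=u(<x)$ and $\Phi=u(>x)$, so that $P+Q+\Phi=1$. By symmetry, $\sum_iu(i)(u(<i)-u(>i))=0$. Hence
$$\langle A,\mathbf e_x-u\rangle=2(f_x-\langle\mathbf f,u\rangle)+P-\Phi.$$
Since $f_x-\langle\mathbf f,u\rangle\ge\Phi-\mathrm{err}$, we obtain
$$\langle A,\mathbf e_x-u\rangle\ge\max\{1-Q-2\,\mathrm{err},\ -3\}.\tag{7}$$

Next let $g_i=f_iu(\le i)\in[0,1]$. Then
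$$\langle L,\mathbf e_x-u\rangle=S\Big(g_x(1-Q)-\sum_{i\ne x}g_iu(i)+S-Q\Big).$$
The bracket is at least $-(1-Q)+S-Q=-(1-S)$, and $S(1-S)\le(1-S^2)/2$.

For a second bound, note that $g_x(1-Q)\ge(P+Q)(1-Q)-(1-f_x)$. The terms of the sum with $i<x$ total at most $P^2\le P(1-Q)$. Those with $i>x$ total at most $\sum_{i>x}u(i)f_i$. So the bracket is also at least $S-Q^2-\mathrm{err}$. Thus
$$\langle L,\mathbf e_x-u\rangle\ge\max\{S(S-Q^2)-\mathrm{err},\ -\tfrac12(1-S^2)\}.\tag{8}$$

It remains to account for $\delta$. We have $|\langle A,u\rangle|\le2(1-Qf_x)$. We also have $|L_i|\le1$ for all $i$, and $|L_x|\le P+1-f_x$. So both $|\langle A,u\rangle|$ and $|\langle L,u\rangle|$ are at most $2\min\{1-Q+\mathrm{err},1\}$. Since $(1+7B)\zeta\le1/4$,
$$|\delta\langle Z(\mathbf f,u),u\rangle|\le\tfrac12\min\{1-Q+\mathrm{err},\ 1\}.\tag{9}$$
The first alternatives in (7)–(9) give (5), and the second alternatives give (6). ∎

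We now combine the blocks. Let $S_b=\sum_iu_b(i)^2$, and give each prefix $z\in\Sigma^{b-1}$ the weight
$$\mathrm{wt}(z)=\prod_{b'<b}S_{b'}\,u_{b'}(z_{b'})^2.$$

We also need a cutoff for blocks with the wrong total mass. Fix a smooth, even, nonnegative $\psi$ supported on $[-1/2,1/2]$ with $\int\psi^2=1$, and let $\Lambda_0=\psi*\psi$. Then $\Lambda_0$ is supported on $[-1,1]$, has a nonnegative Fourier transform, and satisfies $0\le\Lambda_0\le\Lambda_0(0)=1$. Moreover, $1-\Lambda_0(x)\le C_0x^2$ for an absolute constant $C_0$.

Let $\Lambda(\delta)=\Lambda_0(\delta/\zeta)$ and $\Lambda_{\le b}=\prod_{b'\le b}\Lambda(\delta_{b'})$. On block $b$, define
$$W_b(\mathbf v)=\Lambda_{\le b}\sum_{z\in\Sigma^{b-1}}\mathrm{wt}(z)\,Z\big((f_{b,i}(z))_{i\in\Sigma},u_b\big)-\frac{C_0}{8\zeta^2}\,\delta_b\mathbf 1.\tag{10}$$

*Proof of Lemma 5.3(a).* The restriction of $B(\mathbf p-\mathbf v)$ to block $b$ is $\mathbf e_{x_b}-(1+\delta_b)u_b$. Let $V_b$ be its inner product with the sum over $z$ in (10). Then
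$$B\langle\mathbf p-\mathbf v,W(\mathbf v)\rangle=\sum_b\Lambda_{\le b}V_b+\frac{C_0}{8\zeta^2}\sum_b\delta_b^2.\tag{11}$$

Let $Q_b=u_b(x_b)$. Let $R_b=\mathrm{wt}(x_{<b})$ be the weight of the true prefix, and let $G_b$ be the total weight of the other prefixes of that length. Then $R_1=1$, $G_1=0$, and
$$R_{b+1}=R_bS_bQ_b^2,\qquad G_{b+1}=G_bS_b^2+I_b,\qquad\text{where }I_b=R_bS_b(S_b-Q_b^2)\ge0.$$
Here $I_b$ is the weight that leaves the true prefix at block $b$.

Suppose that $|\delta_b|\le\zeta$ for all $b\le m$. Apply (5) to the true prefixes and (6) to all others. This gives
$$\sum_{b\le m}V_b\ge\sum_{b\le m}\Big(\tfrac12R_b(1-Q_b)+7BI_b-10B\,\mathrm{err}_b-\tfrac72G_b-\tfrac72B\,G_b(1-S_b^2)\Big).$$
Let $I=\sum_{b\le m}I_b$. The recurrence shows that $G_b\le I$ for $b\le m$, and that
$$\sum_{b\le m}G_b(1-S_b^2)=I-G_{m+1}\le I.$$
The two terms involving $G_b$ therefore cost at most $7BI$ in total, which the terms $7BI_b$ pay for.

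Since $S_b\ge Q_b^2$, we also have $R_b-R_{b+1}\le R_b(1-Q_b^4)\le4R_b(1-Q_b)$. Consequently,
$$\sum_{b\le m}V_b\ge\tfrac18(1-R_{m+1})-10B\sum_{b\le B}\mathrm{err}_b.\tag{12}$$

Now draw $m\in\{0,\dots,B\}$ with $\Pr[m\ge b]=\Lambda_{\le b}$. Inequality (12) applies to every $m$ in the support. Using $R_{m+1}\le1$ and $R_{B+1}\le Q_B$, we get
$$\sum_b\Lambda_{\le b}V_b\ge\tfrac18\Lambda_{\le B}(1-Q_B)-10B\sum_b\mathrm{err}_b.$$
The last term of (11) is at least $\frac18\sum_b(1-\Lambda(\delta_b))\ge\frac18(1-\Lambda_{\le B})$. Adding the two bounds proves the claim. ∎

### 5.4 Bounding the Ridge Norm

The function $W$ multiplies $O(B)$ linear forms, so losing a constant for each factor would give a norm exponential in $B$. We lose only a factor $1+O(1/B)$ for each. Call a function a *block product* if it has the form
$$\prod_{b\le m}\Big(\Lambda(\delta_b)\prod_{l=1}^4\langle\mathbf c_{b,l},u_b\rangle\Big),\qquad m\le B,\quad\mathbf c_{b,l}\in[-1,1]^\Sigma.$$

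**Lemma 5.5.** *Every block product has ridge norm $O(B^{5/2})$, with an absolute constant.*

*Proof.* Call a univariate function *good* if it equals $\int e^{\mathrm i\theta x}d\mu(\theta)$ for a complex measure $\mu$ with total variation at most $1+O(\zeta)$ and with $\int\theta^2d|\mu|=O(\zeta^{-2})$. We need two good functions.

First, there is a good function $\mathrm{id}_\zeta$ that equals $x$ for $|x|\le1+\zeta$. Start with the triangle wave that equals $x$ on $[-a,a]$, where $a=1+2\zeta$. Its Fourier series is
$$\frac{8a}{\pi^2}\sum_{j\ge1\text{ odd}}\frac{(-1)^{(j-1)/2}}{j^2}\sin\frac{\pi jx}{2a},$$
and the coefficients have absolute sum $a$. Convolve it with the probability density proportional to $\Lambda$. This preserves its values on $[-1-\zeta,1+\zeta]$. It multiplies the coefficient at frequency $\theta$ by a number of modulus at most $\min\{1,O((\zeta\theta)^{-2})\}$, so the result is good.

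Second, $\Lambda(x)(1+x)^{-4}$, extended by zero, is good. It equals $\Lambda_0(x/\zeta)+\zeta\,\Theta(x/\zeta)$, where
$$\Theta(x)=\Lambda_0(x)\,\frac{(1+\zeta x)^{-4}-1}\zeta.$$
The first summand is represented by a probability measure with second moment $O(\zeta^{-2})$. The function $\Theta$ is supported on $[-1,1]$, and its derivatives up to order four are bounded uniformly in $\zeta\le1/32$. So $|\hat\Theta(\theta)|=O(1/(1+\theta^4))$, which gives the required bounds.

Let $\mathbf v_b$ be the restriction of $\mathbf v$ to block $b$, so that $\delta_b=B\langle\mathbf 1,\mathbf v_b\rangle-1$. Whenever $\Lambda(\delta_b)\ne0$, we have $|B\langle\mathbf c_{b,l},\mathbf v_b\rangle|\le1+\zeta$. The factor for block $b$ therefore equals
$$\Lambda(\delta_b)(1+\delta_b)^{-4}\prod_{l=1}^4\mathrm{id}_\zeta\big(B\langle\mathbf c_{b,l},\mathbf v_b\rangle\big).$$

Multiply the representations of these at most $5B$ good functions, and call their frequencies $\theta_{b,0},\dots,\theta_{b,4}$. This writes the block product as $\int e^{\mathrm i\langle\boldsymbol\omega,\mathbf v\rangle}d\mu$, where $\mu$ has total variation at most $(1+O(\zeta))^{5B}=O(1)$. Since the blocks are disjoint,
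$$\|\boldsymbol\omega\|_\infty^2\le5B^2\sum_{b,l}\theta_{b,l}^2.$$
Thus $\int\|\boldsymbol\omega\|_\infty^2d|\mu|=O(B^5)$, and Cauchy–Schwarz gives $\int\|\boldsymbol\omega\|_\infty d|\mu|=O(B^{5/2})$.

Taking real parts expresses the block product as a mixture of functions $\cos(\langle\boldsymbol\omega,\mathbf v\rangle+\varphi)$. Each of these is $\max\{1,\|\boldsymbol\omega\|_\infty\}$ times a member of $\mathcal H$. ∎

*Proof of Lemma 5.3(b).* By (4), the score $f_{b,i}(z)$ is a linear combination of products $\prod_{b'<b}\chi_{b'}(z_{b'})$ with $\chi_{b'}:\Sigma\to\{\pm1\}$. The coefficients have absolute sum at most $\cosh(\pi/\rho)$. For each such product, including the constant 1,
$$\sum_z\mathrm{wt}(z)\prod_{b'<b}\chi_{b'}(z_{b'})=\prod_{b'<b}\Big(S_{b'}\sum_{i'}u_{b'}(i')^2\chi_{b'}(i')\Big).$$
Each factor on the right is an average of products of four linear forms. Indeed, for independent uniform $\xi,\xi'\in\{\pm1\}^\Sigma$,
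$$S\sum_{i'}u(i')^2\chi(i')=\mathbf E\big[\langle\xi,u\rangle^2\langle\xi',u\rangle\langle\xi'\chi,u\rangle\big].$$

On block $b$ itself, $Z_i$ involves the five expressions
$$1,\qquad f_{b,i}(z),\qquad u_b(<i)-u_b(>i),\qquad f_{b,i}(z)\,S_b\,u_b(\le i),\qquad S_b\,u_b(i),$$
with coefficients $O(B)$. Write $S_b=\mathbf E\langle\xi,u_b\rangle^2$, and pad each expression to four linear forms using $\langle\mathbf 1,u_b\rangle=1$.

Each coordinate of the first term of (10) is now a combination of block products, with coefficients of absolute sum $O(B)$. By Lemma 5.5, it has ridge norm $O(B^{7/2})$. The second term has ridge norm $O(B^3)$, because $\delta_b/B\in\mathcal H$. ∎

**Remark 5.6.** Theorem 5.1 does not extend to the weaker *subset* smooth calibration of [GHR24], whose weights are $\phi(\langle\mathbf 1_U,\mathbf v\rangle)\mathbf 1_U$ for $U\subseteq[k]$. Predict $\mathbf v_{\tau+1}=\mathbf v_\tau+(\mathbf y_\tau-\mathbf v_\tau)/\sqrt T$. Let $X_\tau=\langle\mathbf 1_U,\mathbf v_\tau\rangle$, and let $\Psi$ be an antiderivative of $\phi$. Then
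$$\Psi(X_{\tau+1})-\Psi(X_\tau)\ge\frac{\phi(X_\tau)\langle\mathbf 1_U,\mathbf y_\tau-\mathbf v_\tau\rangle}{\sqrt T}-\frac1{2T}.$$
Summing bounds the error by $3/(2\sqrt T)$ for every $k$. This is the known telescoping argument for gradient fields (see [Ahu24]). Thus the two notions, which [GHR24] audit with the same algorithm, have very different online complexities.
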